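\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\aemp}{\alpha_{\mathrm{emp}}}
\newcommand{\aopt}{\alpha_{\mathrm{opt}}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\dri}{\texttt{Dri-MED}}

\title{Bandits with Control Group, Preferences, and Context Drifts:\\
A Short Proof and a Correction of the \dri{} Regret Bound}
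\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Das, Radji, Basu and Maillard introduced \dri, a randomised algorithm for
heteroskedastic linear bandits with a baseline policy. Their main theorem bounds its
regret by $\tilde O(\kappa d^2\log^2(T)/\tilde\Delta)$, where $\kappa$ is a ratio of
variances and $\tilde\Delta$ is a constraint-aware gap. We give a short,
self-contained proof of this rate, with $\tilde\Delta$ replaced by the minimum gap
$\Delta_{\min}\ge\tilde\Delta$. The proof sums a single one-round inequality. It uses
no peeling and does not separate safe from unsafe rounds. The statement itself needs a
correction, because it is false as printed. Our result applies when arms are ranked by
estimated mean, the Lagrangian penalty is kept bounded, and the discount is mild.
Two-armed examples show that dropping any one of these conditions can make the regret
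linear.
\end{abstract}

\section{Introduction}

Consider a trial that assigns treatments to the same sites season after season. The
sites value outcomes differently, the noise changes with the environment, and an
existing practice serves as a control. \citet{das} ask three things of such a trial.
For \emph{validity}, assignments should be random, with known probabilities. For
\emph{reliability}, they should rarely be worse than the control. For
\emph{efficiency}, the regret should be small. Their algorithm \dri{} builds on LinMED
\citep{linmed}, and their main theorem concerns efficiency.

The argument for that theorem splits the regret into a safe and an unsafe part,
subdivides each along a tree of events, and refers to the analysis of LinMED for most
of the leaves. That analysis in turn peels over the size of the gap. We show that none
of this structure is needed, and we identify conditions that the theorem does need.

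\subsection{Problem Setting}

There are $H$ users, $L$ episodes and a finite arm set $\cA$. We index user $h$ in
episode $\ell$ by the round $t=(\ell-1)H+h$, and assume $T=LH\ge3$.

\textbf{Contexts and preferences.} User $h$ has a known preference
$\mathbf p_h\in\R^M$. Playing $a$ in the observed context $C_{h,\ell}$ produces a
signal $Y_t\in\R^M$ and the reward $\mathbf p_h^\top Y_t$. The law of the contexts may
drift across episodes. The learner does not affect the contexts, so we condition on
them throughout.

\begin{assumption}[Gaussian linear feedback]\label{ass:model}
Given the past and $A_t=a$, the signal has law
$\mathcal N(\Phi(a)\theta,\Sigma_{a,C_{h,\ell}})$, where $\theta\in\R^d$ is unknown.
The learner knows
\[
x_t(a)=\Phi(a)^\top\mathbf p_h,\qquad
\sigma_t(a)^2=\mathbf p_h^\top\Sigma_{a,C_{h,\ell}}\mathbf p_h>0,\qquad
\phi_t(a)=x_t(a)/\sigma_t(a).
\]
\end{assumption}

An omitted arm argument always means $A_t$, as in $\phi_t=\phi_t(A_t)$. The normalised
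reward is $\tilde r_t=\mathbf p_h^\top Y_t/\sigma_t=\ip{\theta}{\phi_t}+z_t$, where
$z_t$ is standard Gaussian given the past and $A_t$.

\textbf{Regret.} Let $a_t^*$ maximise the mean reward $\ip{\theta}{x_t(a)}$. Put
$\Delta_t(a)=\ip{\theta}{x_t(a_t^*)-x_t(a)}$ and $\Reg=\E\sum_t\Delta_t$. We write
$\Delta_{\min}$ for the smallest positive gap, $\sigma_{\min}$ and $\smax$ for the
extreme values of $\sigma_t(a)$, and $\kappa=\smax^2/\sigma_{\min}^2$.

\begin{assumption}[Boundedness]\label{ass:bound}
$\|\theta\|_2\le S_*$, and $\|\phi_t(a)\|_2\le1$ and $\Delta_t(a)\le B$ for all $t,a$.
\end{assumption}

\textbf{Baseline policy.} The learner is given a distribution $\pi_0$ on $\cA$ and a
tolerance $\epsilon\in[0,1)$. A round is a violation if the mean of the arm played is
below $1-\epsilon$ times the mean of $\pi_0$.

\textbf{The target bound.} Let $\mu_0$ and $\Delta_{\pi_0}$ denote the mean and the gap
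of the baseline, and let $\gamma$ be the discount factor of the algorithm. Our
assumptions are those of \citet{das}, whose Theorem~3 asserts
\begin{equation}\label{eq:target}
\Reg=\tilde O\Big(\frac{\kappa d^2}{\tilde\Delta}\big(\log^2T+\log\Sigma_{LH}\big)\Big),
\qquad
\frac1{\tilde\Delta}=\max\Big\{\frac1{\Delta_{\min}},
\frac{B-\Delta_{\pi_0}}{(\Delta_{\pi_0}+\epsilon\mu_0)^2}\Big\},
\end{equation}
with $\Sigma_{LH}=\sum_t\gamma^{L-\ell}\max_a\sigma_t(a)^2$. This presupposes a unit
of reward, since scaling the rewards up increases $\Reg$, decreases $1/\tilde\Delta$
and leaves $\kappa$ unchanged. We read \eqref{eq:target} in the unit
$\sigma_{\min}=1$. Our own bounds hold in any unit.

\subsection{Outline and Contributions}

\begin{tcolorbox}[top=1pt,bottom=1pt,left=2pt,right=2pt]
1. Does \eqref{eq:target} have a direct proof that does not rest on the analysis of
LinMED?

2. For which versions of \dri{} is it true?
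\end{tcolorbox}

\textbf{1. A Short Proof.} Theorem~\ref{thm:main} is a regret bound with explicit
constants. It yields \eqref{eq:target} without the baseline term and without
$\Sigma_{LH}$ (Corollary~\ref{cor:main}). It allows every regulariser $\lambda>0$,
whereas the original argument chooses $\lambda$ from unknown gaps.

\textbf{2. A Corrected Statement.} We do not prove \eqref{eq:target} for the algorithm
exactly as printed, because that statement is false. Table~\ref{tab:fix} lists the
three obstacles. The first requires a change in how arms are compared. The other two
can be met by tuning alone. We add no assumption on the environment.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Component & In \citet{das} & Linear regret by & In Corollary~\ref{cor:main}\\
\midrule
Ranking of arms & by $\ip{\hat\theta}{\phi_t(a)}$ & Proposition~\ref{prop:rank}
 & by $\ip{\hat\theta}{x_t(a)}$\\
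Penalty & dual steps $(\ell h)^{-1/2}$ & Proposition~\ref{prop:dual}
 & small multiplier, or a cap\\
Discount & any $\gamma\in(0,1]$ & Proposition~\ref{prop:disc}
 & $\gamma^L\ge1/2$\\
\bottomrule
\end{tabular}
\caption{The three corrections. None of them can simply be dropped.}\label{tab:fix}
\end{table}

\section{Related Work}

Our proof is assembled from known ideas. Deriving a gap-dependent bound from squared
gaps goes back to \citet{dani} and \citet{oful}, and the latter paper also gives the
confidence radius. Clipping small terms at the scale of the gap is an idea we take from
\citet{clip}. Applying the determinant argument to a subset of the rounds is the device
behind the elliptical potential count lemma
(\citealp[Exercise~19.3]{book}; \citealp{kyj}), of which Lemma~\ref{lem:pot} is a
variant. The identity in Lemma~\ref{lem:ridge} is the one-step regret equality of online
ridge regression (\citealp{aw}; see \citealp[Lemma~C.7]{junkim}), and its exponential
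is the usual mixture martingale. Weighting by variance and by age follows \citet{kk}
and \citet{russac}. Proposition~\ref{prop:dual} uses the mechanism by which
\citet{boltz} show that Boltzmann exploration fails when it cools too quickly.

\textbf{A Primer on MED and LinMED.} MED \citep{med} and its sub-Gaussian form, Maillard
sampling \citep{ms}, give each arm a weight that decays exponentially with the evidence
against it. LinMED combines such weights with an optimal design on reweighted features,
following \citet{zhu}. The analysis of \citet{linmed} is the closest earlier work, and
we know of no simpler one. It gives regret of order
$d^2\log^2(T)\log\log(T)/\Delta_{\min}$. We keep its central observation: the optimal
arm retains a constant weight, so the design transfers its estimation error to the
sampled arm (Lemma~\ref{lem:round}). Our contribution is to use this observation inside
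one clipped inequality, which replaces the case analysis and the peeling.

\section{\dri: The Algorithm Analysed}\label{sec:alg}

\begin{algorithm}[t]
\caption{\dri, with arms ranked by estimated mean}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\lambda>0$, $S_*$, $\gamma\in(0,1]$, and $\aemp,\aopt>0$ with
$\aemp+\aopt\le1$
\STATE $V_1=\lambda I$, $b_1=0$
\FOR{$t=1,\dots,T$}
\STATE $\hat\theta_t=V_t^{-1}b_t$, \ $w_t(a)=\|\phi_t(a)\|^2_{V_t^{-1}}$, \
$D_t=\sum_{s<t}\log(1+w_s)$
\STATE $\beta_t=\big(\sqrt{D_t+2\log T}+\sqrt\lambda S_*\big)^2$
\STATE $\hat a_t\in\arg\max_a\ip{\hat\theta_t}{x_t(a)}$, \
$\hat\Delta_t(a)=\ip{\hat\theta_t}{x_t(\hat a_t)-x_t(a)}$
\STATE $f_t(a)=\exp\big(-\hat\Delta_t(a)^2\big/
\big(\beta_t\|x_t(\hat a_t)-x_t(a)\|^2_{V_t^{-1}}\big)\big)$, with $0/0=0$
\STATE $\tilde f_t(a)=f_t(a)e^{-P_t(a)}$, \
$q_t^{\rm opt}=\mathrm{ApproxDesign}\big(\{\tilde f_t(a)^{1/2}\phi_t(a)\}_a\big)$
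\STATE $q_t(a)=\aopt q_t^{\rm opt}(a)+\aemp\one\{a=\hat a_t\}+(1-\aopt-\aemp)/|\cA|$
\STATE $p_t(a)=q_t(a)\tilde f_t(a)/Z_t$, where $Z_t=\sum_{a'}q_t(a')\tilde f_t(a')$
\STATE If some arm has $w_t(a)>1$, pick one and replace $p_t$ by
$\frac12p_t+\frac12\delta_a$
\STATE Play $A_t\sim p_t$. Let $\gamma_t=\gamma$ if $t$ ends an episode, and
$\gamma_t=1$ otherwise
\STATE $V_{t+1}=\gamma_t(V_t+\phi_t\phi_t^\top)$, \
$b_{t+1}=\gamma_t(b_t+\phi_t\tilde r_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} has the three phases of the original.

\emph{Phase 1: Estimation.} The pseudocode and the text of \citet{das} describe the
regression update differently. We take the Gram matrix from their text, with the
matching weighted ridge estimate. By the matrix determinant lemma,
$D_t=\log\det(V_t/(\lambda\gamma^{\ell-1}))$. This is their log-determinant, measured
against the discounted regulariser so that it stays nonnegative. We use the confidence
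level $1/T$ of their proof throughout. Define the deterministic quantities
\[
\Lambda(y)=d\log\Big(1+\frac y\lambda\Big)+dL\log\frac1\gamma,\qquad
\bar D=\Lambda(T/d),\qquad
\bar\beta=\Big(\sqrt{\bar D+2\log T}+\sqrt\lambda S_*\Big)^2 .
\]

\emph{Phase 2: The baseline.} Let $s$ be the first round of episode $\ell$, and let
$\bar\phi_\ell$ be the average of $\phi_t(a)$ over that episode and over $a\sim\pi_0$.
The original penalty is $P_t^0(a)=\nu_t(\tau_\ell-\LCB_t(a))_+$, where
\begin{gather*}
\tau_\ell=(1-\epsilon)\Big(\ip{\hat\theta_s}{\bar\phi_\ell}
+\sqrt{\beta_s}\,\|\bar\phi_\ell\|_{V_s^{-1}}\Big),\qquad
\LCB_t(a)=\ip{\hat\theta_t}{\phi_t(a)}-\sqrt{\beta_tw_t(a)},\\
\nu_{t+1}=\Big(\nu_t+\frac{\eta}{\sqrt{\ell h}}
\Big(\one\{\ip{\hat\theta_t}{\phi_t}<\tau_\ell\}-\frac\epsilon{1-\epsilon}\Big)\Big)_+ .
\end{gather*}
The original pseudocode has $\eta=1$, while the accompanying supplement leaves $\eta$
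free. With $K=\sqrt{\bar\beta/(\lambda\gamma^L)}$, we allow either of two choices.
\begin{itemize}
\item \emph{Tuned:} $P_t=P_t^0$, with $0\le\nu_1\le1/(12K)$ and
$0\le\eta\le1/(48K\sqrt T)$.
\item \emph{Capped:} $P_t=\min\{P_t^0,1\}$, with any $\nu_1,\eta\ge0$.
\end{itemize}

\emph{Phase 3: The MED step.} The printed algorithm has $\phi_t$ in place of $x_t$ in
Lines 5 and 6. The two rules coincide whenever $\sigma_t(a)$ does not depend on $a$.
From the design we need only that, with $G=2d\log_2(8d)$,
\begin{equation}\label{eq:design}
\tilde f_t(a)\ip{v}{\phi_t(a)}^2\le
G\sum_{a'}q_t^{\rm opt}(a')\tilde f_t(a')\ip{v}{\phi_t(a')}^2
\qquad\text{for all }a\in\cA,\ v\in\R^d .
\end{equation}
An exact $G$-optimal design satisfies this even with $G=d$ \citep{kw}.
Section~\ref{app:design} proves it for the greedy routine ApproxDesign.

\section{Regret Analysis of \dri}

We bound the regret due to gaps above an arbitrary level $g$.

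\begin{tcolorbox}[top=1pt,bottom=1pt,left=2pt,right=2pt]
\begin{theorem}[Regret above a level]\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:bound} hold, and put
$\alpha=\min\{\aemp,\aopt\}/e$. For every $g>0$, Algorithm~\ref{alg:main} with the tuned
or the capped penalty satisfies
\[
\E\sum_{t=1}^T\Delta_t\one\{\Delta_t\ge g\}\le
\frac{32\smax^2\bar\beta}{\alpha g}
\bigg[\Lambda\Big(\frac{32\smax^2\bar\beta\log T}{g^2}\Big)\log T+2G\bigg]
+B\Big(3\bar D+1+\frac1\alpha\Big).
\]
\end{theorem}
\end{tcolorbox}

\emph{Proof Concept.} The gap of an arm with weight at least $1/T$ is bounded by four
terms: its width, the width of $\hat a_t$, its prediction error, and the prediction
error of $a_t^*$. The sampling rule lets us charge the second term to the first and the
fourth to the third. After squaring, one potential sums the widths and another sums the
errors. Section~\ref{app:proof} gives the complete proof.

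\begin{tcolorbox}[top=1pt,bottom=1pt,left=2pt,right=2pt]
\begin{corollary}[Instance-dependent regret]\label{cor:main}
If moreover $\gamma^L\ge1/2$, for instance if $\gamma=1$, then
\[
\Reg=O\bigg(\frac{\smax^2d^2\log^2T}{\Delta_{\min}}
\log\Big(2+\frac{\smax d\log T}{\Delta_{\min}}\Big)\bigg),
\]
with a constant depending only on $\lambda$, $S_*$ and $\alpha$. In particular,
\eqref{eq:target} holds.
\end{corollary}
\end{tcolorbox}

\begin{proof}
Take $g=\Delta_{\min}$, so that the left side in Theorem~\ref{thm:main} is $\Reg$. We
have $\Lambda(y)\le d\log(2+2y/\lambda)$, so $\bar D$ and $\bar\beta$ are $O(d\log T)$.
We may take $B$ to be the largest gap, and then $\Delta_{\min}\le B\le2\smax S_*$. Hence
$B\le4S_*^2\smax^2/\Delta_{\min}$ and $\smax/\Delta_{\min}\ge1/(2S_*)$, which absorb the
terms in $B$ and in $G$, respectively. Finally $1/\Delta_{\min}\le1/\tilde\Delta$, and
in the unit $\sigma_{\min}=1$ we have $\smax^2=\kappa$ and $\Sigma_{LH}\ge1$.
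\end{proof}

\emph{Implications.} Suppose $\gamma^L\ge1/2$.
(1) The dependence on the horizon is $\log^2(T)\log\log(T)$, as for LinMED.
(2) Gaps below $g$ cost at most $gT$ in total. Thus $g=\smax d/\sqrt T$ gives
$\Reg=\tilde O(\smax d\sqrt T)$.
(3) The proof allows arbitrary vectors $x_t(a)$, so it applies with $x_t=\phi_t$ and
$\sigma_t\equiv1$. The \emph{printed} ranking therefore obeys the same bound if regret
and gaps are measured in the normalised means $\ip{\theta}{\phi_t(a)}$, as they are in
the notation table of \citet{das}.

\section{Counterexamples}

The instances below have one user and two arms. They satisfy
Assumptions~\ref{ass:model} and~\ref{ass:bound}, and $\kappa$ and $1/\tilde\Delta$ are
finite and independent of $T$. Each proposition concerns one row of Table~\ref{tab:fix}
and holds even if the other two corrections are made. The proofs are in
Section~\ref{app:counter}.

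\begin{proposition}[Ranking]\label{prop:rank}
There are two instances such that, with $\phi_t$ in Lines 5 and 6 and any tuning,
$\Reg\ge T/2$ on at least one of them.
\end{proposition}

\begin{proposition}[Penalty]\label{prop:dual}
Let $\gamma=1$ and $P_t=P_t^0$. Fix $\lambda\ge1$, $\eta>0$, $\nu_1\ge0$, $\aemp$ and
$\aopt$. There is an instance with unit variances on which $\Reg=\Omega(T)$.
\end{proposition}

\begin{proposition}[Discount]\label{prop:disc}
Fix $\gamma\in(0,1)$, $\lambda$, $\aemp$ and $\aopt$. There is an instance with unit
variances on which $\Reg=\Omega(T)$ for all $\nu_1,\eta\ge0$, with or without the cap.
\end{proposition}

\section{Discussions, Limitations, and Future Works}

The regret rate of the corrected \dri{} follows from two potentials and one inequality
per round. The proof treats the penalty as a bounded perturbation, so it shows no
benefit from it. If every violating arm has gap at least $g>0$, dividing
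Theorem~\ref{thm:main} by $g$ bounds the expected number of violations. We do not claim
the gap-free $\tilde O(d)$ violation bound of \citet[Theorem~4]{das}, nor the particular
form of their Theorem~2 on the regret of violating rounds. We also do not treat the
under-specified noise level that \citet{linmed} allow. It would be useful to find a
penalty that provably reduces violations while preserving the regret rate.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{oful}
Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear
stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Azoury and Warmuth(2001)]{aw}
K.~Azoury and M.~Warmuth. Relative loss bounds for on-line density estimation with the
exponential family of distributions. \emph{Machine Learning}, 43, 2001.
\bibitem[Balagopalan and Jun(2025)]{linmed}
K.~Balagopalan and K.-S.~Jun. Minimum empirical divergence for sub-Gaussian linear
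bandits. \emph{AISTATS}, 2025. arXiv:2411.00229.
\bibitem[Bian and Jun(2022)]{ms}
J.~Bian and K.-S.~Jun. Maillard sampling: Boltzmann exploration done optimally.
\emph{AISTATS}, 2022. arXiv:2111.03290.
\bibitem[Cesa-Bianchi et~al.(2017)]{boltz}
N.~Cesa-Bianchi, C.~Gentile, G.~Lugosi and G.~Neu. Boltzmann exploration done right.
\emph{NeurIPS}, 2017. arXiv:1705.10257.
\bibitem[Dani et~al.(2008)]{dani}
V.~Dani, T.~Hayes and S.~Kakade. Stochastic linear optimization under bandit feedback.
\emph{COLT}, 2008.
\bibitem[Das et~al.(2026)]{das}
U.~Das, W.~Radji, D.~Basu and O.-A.~Maillard. Bandits for efficient experimentation:
Adapting to control group, preferences, and context drifts. arXiv:2606.09802, 2026.
\bibitem[Gu and Eisenstat(1996)]{gu}
M.~Gu and S.~Eisenstat. Efficient algorithms for computing a strong rank-revealing QR
factorization. \emph{SIAM Journal on Scientific Computing}, 17, 1996.
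\bibitem[Honda and Takemura(2011)]{med}
J.~Honda and A.~Takemura. An asymptotically optimal policy for finite support models in
the multiarmed bandit problem. \emph{Machine Learning}, 85, 2011.
\bibitem[Jun and Kim(2024)]{junkim}
K.-S.~Jun and J.~Kim. Noise-adaptive confidence sets for linear bandits and application
to Bayesian optimization. arXiv:2402.07341, 2024.
\bibitem[Kiefer and Wolfowitz(1960)]{kw}
J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian
Journal of Mathematics}, 12, 1960.
\bibitem[Kim et~al.(2022)]{kyj}
Y.~Kim, I.~Yang and K.-S.~Jun. Improved regret analysis for variance-adaptive linear
bandits and horizon-free linear mixture MDPs. \emph{NeurIPS}, 2022. arXiv:2111.03289.
\bibitem[Kirschner and Krause(2018)]{kk}
J.~Kirschner and A.~Krause. Information directed sampling and bandits with
heteroscedastic noise. \emph{COLT}, 2018.
\bibitem[Lattimore and Szepesv\'ari(2020)]{book}
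T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press,
2020.
\bibitem[Russac et~al.(2019)]{russac}
Y.~Russac, C.~Vernade and O.~Capp\'e. Weighted linear bandits for non-stationary
environments. \emph{NeurIPS}, 2019.
\bibitem[Simchowitz and Jamieson(2019)]{clip}
M.~Simchowitz and K.~Jamieson. Non-asymptotic gap-dependent regret bounds for tabular
MDPs. \emph{NeurIPS}, 2019.
\bibitem[Zhu et~al.(2022)]{zhu}
Y.~Zhu, D.~Foster, J.~Langford and P.~Mineiro. Contextual bandits with large action
spaces: Made practical. \emph{ICML}, 2022. arXiv:2207.05836.
\end{thebibliography}

\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{Notations}

\begin{center}
\begin{tabular}{ll}
\toprule
$u_t(a)=\ip{\hat\theta_t-\theta}{\phi_t(a)}$ & prediction error of arm $a$\\
$w_t(a)=\|\phi_t(a)\|^2_{V_t^{-1}}$ & squared width of arm $a$\\
$Q_t=\|\hat\theta_t-\theta\|^2_{V_t}$ & estimation error\\
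$\cG_t=\{Q_s\le\beta_s\text{ for all }s\le t\}$ & good event\\
$\E_t$, $\Prob_t$ & conditioning on the history before $A_t$ is drawn\\
$u_t,\ w_t,\ f_t,\ \Delta_t$ & values at $a=A_t$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of the Regret Upper Bound}\label{app:proof}

\subsection{Two Potentials and the Good Event}

\begin{lemma}[Widths]\label{lem:pot}
We have $D_{T+1}\le\bar D$, and hence $\beta_t\le\bar\beta$. For every $y>0$,
\[
\sum_{t=1}^T\big(\log(1+w_t)-1/y\big)_+\le\Lambda(y).
\]
\end{lemma}

\begin{proof}
For $J\subseteq[T]$, let $U_1=\lambda I$ and
$U_{t+1}=\gamma_t(U_t+\one\{t\in J\}\phi_t\phi_t^\top)$. Then $U_t\preceq V_t$ and
$\operatorname{tr}U_{T+1}\le d\lambda+|J|$. The matrix determinant lemma and the AM--GM
inequality give
\[
\lambda^d\gamma^{dL}\prod_{t\in J}(1+w_t)\le\det U_{T+1}\le(\lambda+|J|/d)^d .
\]
Thus $\sum_{t\in J}\log(1+w_t)\le\Lambda(|J|/d)$, and $J=[T]$ gives the first claim.
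Since $1+\frac{|J|}{d\lambda}\le(1+\frac y\lambda)(1+\frac{|J|}{dy})$, we also have
$\Lambda(|J|/d)\le\Lambda(y)+|J|/y$. Taking $J=\{t:\log(1+w_t)>1/y\}$ gives the second.
\end{proof}

\begin{lemma}[Errors]\label{lem:ridge}
$\Prob(\cG_T)\ge1-1/T$, and $\E\sum_{t=1}^Tu_t^2/(1+w_t)\le\bar\beta$.
\end{lemma}

\begin{proof}
Let $v_t=b_t-V_t\theta$. Then $Q_t=\|v_t\|^2_{V_t^{-1}}$ and
$v_{t+1}=\gamma_t(v_t+z_t\phi_t)$. By the Sherman--Morrison formula,
\[
Q_{t+1}\le\frac{Q_{t+1}}{\gamma_t}
=Q_t+2z_tu_t+z_t^2w_t-\frac{(u_t+z_tw_t)^2}{1+w_t}
=Q_t+z_t^2-\frac{(z_t-u_t)^2}{1+w_t}.
\]
Integrating over the standard Gaussian $z_t$ gives both
\[
\E_t\big[e^{(Q_{t+1}-Q_t)/2}\mid A_t\big]\le\sqrt{1+w_t}
\qquad\text{and}\qquad
\E_t[Q_{t+1}-Q_t\mid A_t]\le\frac{w_t-u_t^2}{1+w_t}.
\]
By the first inequality, $e^{(Q_t-Q_1-D_t)/2}$ is a nonnegative supermartingale that
starts at $1$. By Ville's maximal inequality, such a process ever reaches $T$ with
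probability at most $1/T$. Otherwise $Q_t\le Q_1+D_t+2\log T\le\beta_t$ for all $t$,
because $Q_1\le\lambda S_*^2$. Summing the second inequality, with $Q_{T+1}\ge0$ and
$w/(1+w)\le\log(1+w)$, gives
$\E\sum_tu_t^2/(1+w_t)\le\lambda S_*^2+\bar D\le\bar\beta$.
\end{proof}

\subsection{One Round}

On $\cG_t$ we have $0\le P_t(a)\le1$ for every arm. For the capped penalty this is
immediate. For the tuned one, $V_s\succeq\lambda\gamma^LI$ for all $s$, so on $\cG_t$
both $|\tau_\ell|$ and $|\LCB_t(a)|$ are at most $S_*+2K\le3K$. The claim follows from
$\nu_t\le\nu_1+4\eta\sqrt T\le1/(6K)$.

Call round $t$ \emph{regular} if $\cG_t$ holds and $\max_aw_t(a)\le1$. This is decided
before $A_t$ is drawn, and in a regular round $p_t=q_t\tilde f_t/Z_t$.

\begin{lemma}[Sampling rule]\label{lem:round}
In a regular round,
\[
p_t(\hat a_t)\ge\alpha,\qquad
\Prob_t(f_t<1/T)\le\frac1{\alpha T},\qquad
u_t(a_t^*)^2\le\frac{3G}\alpha\,\E_tu_t^2 .
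\]
\end{lemma}

\begin{proof}
Since $f_t(\hat a_t)=1$, we have
$\alpha\le q_t(\hat a_t)\tilde f_t(\hat a_t)\le Z_t\le1$. This gives the first two
claims. As $a_t^*$ is optimal and $Q_t\le\beta_t$,
\[
0\le\hat\Delta_t(a_t^*)\le\ip{\hat\theta_t-\theta}{x_t(\hat a_t)-x_t(a_t^*)}
\le\sqrt{\beta_t}\,\|x_t(\hat a_t)-x_t(a_t^*)\|_{V_t^{-1}} .
\]
Hence $f_t(a_t^*)\ge e^{-1}$ and $\tilde f_t(a_t^*)\ge e^{-2}$. Apply \eqref{eq:design}
with $v=\hat\theta_t-\theta$, and use
$\aopt q_t^{\rm opt}(a)\tilde f_t(a)\le p_t(a)$. We get
$u_t(a_t^*)^2\le(e^2G/\aopt)\E_tu_t^2$, and $e^2/\aopt\le3/\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $R=\bar\beta\log T$, $y=32\smax^2R/g^2$ and $c_t(a)=(\log(1+w_t(a))-1/y)_+$.

\textbf{Step 1: The one-round inequality.} Take a regular round and an arm $a$ with
$f_t(a)\ge1/T$. By the definition of $f_t$,
$\hat\Delta_t(a)\le\sqrt R\,\|x_t(\hat a_t)-x_t(a)\|_{V_t^{-1}}$. Therefore
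\begin{align*}
\Delta_t(a)&=\hat\Delta_t(a)-\hat\Delta_t(a_t^*)
+\sigma_t(a)u_t(a)-\sigma_t(a_t^*)u_t(a_t^*)\\
&\le\smax\Big(\sqrt{Rw_t(a)}+\sqrt{Rw_t(\hat a_t)}+|u_t(a)|+|u_t(a_t^*)|\Big).
\end{align*}
Square this, using Cauchy--Schwarz. Every arm has $w_t(\cdot)\le1$, so
$w_t(\cdot)\le2\log(1+w_t(\cdot))\le2c_t(\cdot)+2/y$. We obtain
\begin{equation}\label{eq:key}
\Delta_t(a)^2-\frac{g^2}2\le
\smax^2\Big(8Rc_t(a)+8Rc_t(\hat a_t)+4u_t(a)^2+4u_t(a_t^*)^2\Big).
\end{equation}

\textbf{Step 2: Summation.} If $\Delta_t(a)\ge g$, the left side of \eqref{eq:key} is at
least $g\Delta_t(a)/2$. The right side is nonnegative for every arm.
Lemma~\ref{lem:round} gives $c_t(\hat a_t)\le\E_tc_t/\alpha$ and bounds $u_t(a_t^*)^2$.
Averaging over $a\sim p_t$, we find that in a regular round
\[
\E_t\big[\Delta_t\one\{\Delta_t\ge g,\ f_t\ge1/T\}\big]
\le\frac{32\smax^2}{\alpha g}\,\E_t\big[Rc_t+Gu_t^2\big]
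\le\frac{32\smax^2}{\alpha g}\,\E_t\Big[Rc_t+\frac{2Gu_t^2}{1+w_t}\Big].
\]
By Lemmas~\ref{lem:pot} and~\ref{lem:ridge}, the expected sum of the right side over all
rounds is at most $\frac{32\smax^2}{\alpha g}(R\Lambda(y)+2G\bar\beta)$. This is the
first term of the theorem.

\textbf{Step 3: The remaining rounds.} Each costs at most $B$. In expectation, $\cG_t$
fails in at most one round (Lemma~\ref{lem:ridge}), and at most $1/\alpha$ regular
rounds have $f_t<1/T$ (Lemma~\ref{lem:round}). If $\max_aw_t(a)>1$, then $w_t>1$ with
probability at least $1/2$. By Lemma~\ref{lem:pot}, $w_t>1$ occurs at most
$\bar D/\log2$ times. The expected number of such rounds is thus at most
$2\bar D/\log2\le3\bar D$. \qed

\section{Proofs of the Counterexamples}\label{app:counter}

Throughout, $H=M=1$, $\mathbf p_1=1$ and $\cA=\{1,2\}$. Features and variances do not
depend on $t$.

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
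Let $d=1$, $\theta=1$, and let $\pi_0$ be uniform. Set $x(a)=\sigma(a)=a$ in the first
instance and $x(a)=\sigma(a)=3-a$ in the second. The instances share the values of
$\kappa$, $B$, $\mu_0$, $\Delta_{\pi_0}$ and $\Delta_{\min}$. In both, $\phi\equiv1$ and
$\tilde r_t=1+z_t$. The algorithm now uses only $\phi$ and $\tilde r_t$, so its actions
have the same law in both. Each arm has gap $0$ in one instance and gap $1$ in the
other. The two regrets therefore add up to $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Draw the i.i.d.\ noise $(z_t)$ in advance. By the strong law of large numbers, there is
$C_0>0$ such that $\sup_n|z_1+\dots+z_n|/n\le C_0$ with probability at least $1/2$. Fix
a noise sequence with this property. Let $\phi(1),\phi(2)$ be the standard basis of
$\R^2$, and take $\theta=(2C_0,0)$, $S_*=2C_0$, $\pi_0=\delta_1$ and $\epsilon=0.1$.

Since $\lambda\ge1$, Line 10 is never used. Taking $v=\phi(a)$ in \eqref{eq:design}
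shows that $q_t(a)\ge q_0:=\aopt/G$ for both arms. In round $1$ the two weights are
equal, so $p_1(2)\ge q_0$.

Suppose arm $2$ was played in rounds $1,\dots,n$, and let $t=n+1$. For $s\le t$ we have
$\hat\theta_s=(0,m_s)$ with $|m_s|\le C_0$, while
$\tau_s=0.9\sqrt{\beta_s/\lambda}\ge1.8C_0$. So the indicator in the dual update has
always been $1$, and $\nu_t\ge\frac89\eta\sqrt n$. Both lower confidence bounds are
below $\tau_t$, and $\beta_t\ge2\log T$. Hence, for large $T$,
\[
P_t(1)-P_t(2)=\nu_t\Big(m_t+\sqrt{\beta_t}\big(\lambda^{-1/2}-(\lambda+n)^{-1/2}\big)\Big)
\ge c_0\sqrt{n\log T},
\]
where $c_0>0$ depends only on $\lambda$ and $\eta$. Also
$f_t(2)\ge\exp(-C_0^2\lambda/\beta_t)\ge e^{-1/4}$. It follows that
$p_t(1)\le(2/q_0)\exp(-c_0\sqrt{n\log T})$. For large $T$, the sum of these bounds over
$n\ge1$ is at most $1/2$. The optimal arm is therefore never played, with overall
probability at least $q_0/4$. Thus $\Reg\ge C_0q_0T/2$.
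\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disc}]
Let $d=1$, $\theta=1$, $\phi(1)=1$, $\phi(2)=-1$, and let $\pi_0$ be uniform. Then
\[
V_t=\lambda\gamma^{t-1}+\sum_{s<t}\gamma^{t-s}\le\bar V:=\lambda+\frac1{1-\gamma},
\qquad b_t=\sum_{s<t}\gamma^{t-s}(1+\phi_sz_s).
\]
The variables $\phi_sz_s$ are i.i.d.\ standard Gaussian. For $t\ge2$, the estimate
$\hat\theta_t$ is thus Gaussian with mean at most $1$ and standard deviation at least
$\gamma/\bar V$. So $\Prob(\hat\theta_t<0)$ is bounded below by a positive constant. On
that event $\hat a_t=2$, and arm $2$ has the larger lower confidence bound because the
widths are equal. Hence $\tilde f_t(2)\ge\tilde f_t(1)$, and $p_t(2)\ge\aemp/2$. Arm $2$
has gap $2$, so the regret is linear.
\end{proof}

\section{ApproxDesign}\label{app:design}

The routine receives the vectors $\psi(a)=\tilde f_t(a)^{1/2}\phi_t(a)$ and works in
their span. We take its numerical rank cut-off to be zero. If the span is $\{0\}$, any
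output satisfies \eqref{eq:design}. Otherwise the routine starts from a spanning list of
at most $2d$ of the vectors. Let $W$ be the sum of $\psi\psi^\top$ over the current
list. While $\max_a\|\psi(a)\|^2_{W^{-1}}>1$, the routine appends a maximiser. It
returns the empirical distribution of the final list.

A guarantee of order $d\log d$ is also used by \citet{linmed}. We include a proof for
completeness. It works for any initial list and uses the standard eigenvalue bound for
greedy pivoting (see \citealp{gu}).

\begin{lemma}
The routine stops with a list of length $N\le G=2d\log_2(8d)$, and its output satisfies
\eqref{eq:design}.
\end{lemma}

\begin{proof}
Suppose it appends $\psi_1,\dots,\psi_n$ with $n>d$, and let $W_k$ be the matrix after
$k$ additions. For $1\le k\le n$, put
$\Gamma_k=I+(\psi_i^\top W_{k-1}^{-1}\psi_j)_{k\le i,j\le n}$. Its first diagonal entry
$\omega_k$ exceeds $2$ and is the largest one, by the greedy rule. By Sherman--Morrison,
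$\Gamma_{k+1}$ is the Schur complement of that entry in $\Gamma_k$. Hence
$\det\Gamma_1=\prod_{k\le n}\omega_k$. Moreover, $\Gamma_1$ differs from $\Gamma_k$,
padded with zeros, by a matrix of rank $k-1$. The $k$th largest eigenvalue of $\Gamma_1$
is therefore at most $\operatorname{tr}\Gamma_k\le n\omega_k$. All but the $d$ largest
eigenvalues equal $1$, so
\[
2^{n-d}\prod_{k\le d}\omega_k\le\det\Gamma_1\le n^d\prod_{k\le d}\omega_k .
\]
With $r=n/d$, this gives $2^r\le2dr\le4d\,2^{r/2}$. Thus $n\le2d\log_2(4d)$, and the
routine stops with $N\le2d+2d\log_2(4d)=G$. At that point
$\ip{v}{\psi(a)}^2\le\|\psi(a)\|^2_{W^{-1}}\|v\|_W^2\le\|v\|_W^2$ for every $v$ in the
span, and $W=N\sum_aq_t^{\rm opt}(a)\psi(a)\psi(a)^\top$. Projecting a general $v$ onto
the span gives \eqref{eq:design}.
\end{proof}

\end{document}
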